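# Action Abstraction in Games with No Largest Bet

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with continuous bet sizes are usually solved by selecting finitely many sizes between a minimum and a maximum, and then refining the selection. In poker without chip stacks, such as the game on which Brown and Sandholm test simultaneous abstraction and equilibrium finding, the maximum is only a convention. We ask what happens when it is removed, and how large a bet an abstraction must then contain.

We prove that the game still has a value. Abstractions that offer the same pot fractions everywhere can converge to a different number, and so can games with ever deeper stacks. Menus that grow fast enough with the pot always converge to the right one. In the worst case, the opening bet needed for constant accuracy is triply exponential in the size of the game; our upper and lower bounds match up to a polynomial in the top exponent. Finally, telling whether a player wins or loses the whole ante is polynomial-time equivalent to deciding the first-order theory of the reals, so it unconditionally has no polynomial-time algorithm. Under the original bet limits, deciding whether one action is worth adding is just as hard.

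## 1 Introduction

An equilibrium-finding algorithm cannot list a continuum of bet sizes, so it works in an *action abstraction* that keeps a few of them. Brown and Sandholm [2015] showed how to add sizes while the algorithm runs, with the aim of converging in the full, infinite game. Their testbed, continuous Leduc Hold'em, has no stacks. A called bet therefore only rescales the rest of the game. They use this fact to transfer regret between sizes and to compute exploitability.

They also cap each bet at the size of the pot. The cap plays two roles: the initial abstraction contains the largest bet, and the regret bounds depend on the largest payoff. Yet a method that adds actions could just as well add larger and larger ones. It is natural to ask whether there would be anything to converge to, and how far the sizes would have to go.

Earlier work suggests that the cap is harmless. Newman [1959] solved a poker model with a single, arbitrarily large bet, and Spears [2026] showed that its capped versions converge to it. Kroer and Sandholm [2015] bounded the loss from discretizing bounded action intervals. Schmid *et al.* [2014] showed that an equilibrium needs few public actions at each decision, though this says nothing about their magnitude. None of these results covers games in which several unbounded bets follow one another.

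A related question is computational. Finite zero-sum games with perfect recall are solvable in polynomial time [Koller and Megiddo, 1992]. Meijer *et al.* [2025], building on Schaefer and Štefankovič [2024], found geometric games with continuous moves that are as hard as the full first-order theory of the reals. In those games a move leaves an object in place that constrains later moves. A bet leaves only a larger pot, and no later rule looks at how it got there.

We show that uncapped games always have a value, and we give one sequence of finite abstractions whose values converge to it in every game. We then show that bets can multiply real numbers and quantify over them, with the numbers stored in the players' beliefs. As a result, solving these games is complete for the theory of the reals, and triply exponential bets can be necessary. The closest phenomenon we know is the need for doubly exponentially small probabilities in concurrent reachability games [Hansen *et al.*, 2009]. All proofs are in the appendix.

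## 2 Setting and Notation

There are two players, $P_1$ and $P_2$, and $P_1$ maximizes. A *skeleton* is a finite tree of public states. In each state, each player holds one of finitely many *hands*, which records that player's private observations. The *stake* is the amount each player has in the pot. At the root the stake is 1 and each player has one possible hand. There are four kinds of state.

- At a **showdown** with hands $(i,j)$, $P_1$ wins the stake times a number $A_{ij}\in[-1,1]$.
- At a **deal**, chance selects a child and a private signal for each player, with probabilities that may depend on both hands. The signals are appended to the hands.
- At a **choice**, a designated player publicly selects a child.
- At a **bet**, a designated player announces a size $\theta\ge1$. The opponent either folds and loses the stake, or calls. After a call the stake is multiplied by $\theta$ and play moves to the only child.

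All data are rational, and $N$ is the bit length of the explicitly listed skeleton. Betting a fraction $f$ of the pot means $\theta=1+2f$, so $\theta=1$ is a check. A raise is a call followed by a choice to bet. A skeleton is *plain* if it has no choice states. In a plain skeleton the players decide only how much to bet and whether to call, and the betting has no influence on the cards.

A *size rule* assigns a *menu* of allowed sizes to each public history that ends in a bet state. Continuous Leduc Hold'em has the menu $[1.02,3]$ everywhere. The *uncapped game* has the menu $[1,\infty)$ everywhere. An *abstraction* has finite menus that contain 1. We always assume that every menu contains a size of at most 3. A player can then bound their loss by playing *passively*, that is, by using such sizes and folding to every bet.

Strategies are behavioral and randomize over finitely many sizes at each decision, so expected payoffs are finite sums. A game has a *value* if its supremum-infimum and infimum-supremum payoffs agree. A strategy is *$\epsilon$-optimal* if it guarantees the value to within $\epsilon$.

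Fix a public history. Let $\mu_{ij}$ be chance's contribution to the probability of reaching it with hands $(i,j)$, so that $\sum\mu_{ij}\le1$. For nonnegative vectors $x,y$ indexed by the players' hands, the *subgame with ranges* $x,y$ has payoff $\sum\mu_{ij}x_iy_ju_{ij}$. Here $u_{ij}$ is the expected continuation payoff in units of the current stake. We write $\mu(x,y)=\sum\mu_{ij}x_iy_j$ and $n=N+1$.

The class $\mathrm Q\mathbb R$ consists of the problems that reduce in polynomial time to deciding first-order sentences over $(\mathbb R,+,\cdot,<)$. It is closed under complement. We use three known facts.

- **(F1)** A formula of length $\ell$ is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient lengths at most $2^{2^{\mathrm{poly}(\ell)}}$ [Collins, 1975].
- **(F2)** Deciding prenex sentences remains $\mathrm Q\mathbb R$-complete when all variables range over compact rational intervals and the quantifier-free part is a conjunction of equations of degree at most two [Meijer *et al.*, 2025, Theorem 2]. By rescaling, we take every interval to be $[0,1]$.
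- **(F3)** Deciding sentences of length $\ell$ requires time $2^{\ell^{\Omega(1)}}$ in the worst case [Fischer and Rabin, 1974].

## 3 Removing the Cap

Without a cap, action sets are not compact and payoffs are unbounded, so the usual minimax theorems do not apply directly. What helps is that bets are public and hands are finite in number. At each move we can find one vector $v$ of counterfactual values for the player who acts. For each action separately, the opponent can then hold every hand to its entry of $v$, up to any tolerance. This is the task performed by the *recovery game* [Burch *et al.*, 2014; Brown and Sandholm, 2015].

The resulting recursion is classical for finite games [Ponssard and Zamir, 1973; Ponssard, 1975], and the bound on the number of terms is the argument of Schmid *et al.* [2014]. The theorem below shows that the recursion survives unbounded bets.

**Theorem 1.** *Under any size rule, every subgame has a value $V(x,y)$. It is positively homogeneous in each argument, superadditive in $x$, and subadditive in $y$. Suppose $P_1$ is to move, and let $V_a$ be the value after action $a$, in units of the stake before the move. Then*

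$$V(x,y)=\sup\Big\{\sum_{k=1}^{n}V_{a_k}(x_k,y):\ x_k\ge0,\ \sum_kx_k=x\Big\},\tag{1}$$

*where the supremum is also over the actions $a_k$. Moreover,*

$$V(x,y)=\min\{v\cdot x:\ V_a(x',y)\le v\cdot x'\text{ for all }a\text{ and all }0\le x'\le x\}.\tag{2}$$

*The symmetric formulas hold when $P_2$ is to move.*

In particular, suppose $P_1$ has bet $\theta$, and let $V'$ be the value at the child. Then $P_2$ selects a calling range $c$, and

$$V_\theta(x,y)=\inf_{0\le c\le y}\big[\mu(x,y-c)+\theta V'(x,c)\big].\tag{3}$$

### 3.1 Converging to the Wrong Value

One might expect any sequence of abstractions that fills out $[1,\infty)$ to approach the value. The difficulty is that an early bet magnifies the small loss caused by a later cap.

Consider the following game. $P_1$ bets before any cards are dealt. After a call, a public coin is tossed. On heads, $P_1$ wins the showdown. On tails, $P_2$ privately receives a winning or a losing card with equal probability and makes one bet before the showdown. This last part is the standard clairvoyance game [Chen and Ankenman, 2006].

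**Proposition 1.** *The uncapped version of this game has value 0. An abstraction in which the largest sizes of the two players are always $U_1$ and $U_2$ has value $\min\{1,U_1/(U_2+1)\}$. With stacks of any finite depth of at least two antes, the value is 1.*

Thus growing abstractions can converge to any number in $[0,1]$. If both players use the same menu, the limit is 1, although the game is fair. Every strategy for $P_2$ with bounded sizes can be made to lose a full ante, whatever action translation it uses. The subgames after different bets are identical up to scale, but near-optimal play has to treat them differently.

## 4 How Large Must the Bets Be?

The example suggests that menus should grow with the pot. Call an abstraction *$(\epsilon,D)$-rich* if, whenever the stake is $s$, every number in $[1,R]$ is within $1/R$ of a size on the menu, where $R=(s/\epsilon)^D$.

**Theorem 2.** *There is a bound $D=2^{2^{\mathrm{poly}(N)}}$ with the following property. For every $0<\epsilon\le1/2$ and every $(\epsilon,D)$-rich abstraction, each player has an $\epsilon$-optimal strategy in the uncapped game that bets only sizes on the menus. Consequently, the value of the abstraction is within $\epsilon$ of the uncapped value.*

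These strategies are secure against all bets by the opponent, including those outside the abstraction. It is not necessary to know $D$, because an exponential eventually exceeds every polynomial.

**Corollary 1.** *Let abstraction $T$ offer, at stake $s$, the multiples of $1/R$ in $[1,R]$, where $R=\lceil2^{Ts}\rceil$. For every skeleton, the values of these finite games converge to the uncapped value as $T\to\infty$.*

For constant $\epsilon$, Theorem 2 permits an opening bet that is triply exponential in $N$. Bets of this order can really be needed.

**Theorem 3.** *For every $k\ge1$ there is a plain skeleton of size $\mathrm{poly}(k)$, whose first decision is a bet by $P_1$, with the following property. In the uncapped game, every $\frac14$-optimal strategy for $P_1$ opens, with positive probability, with a size greater than $2^{2^{2^k}}$.*

In particular, the exponent in Theorem 2 must be at least $2^{2^{N^{\Omega(1)}}}$. The next section builds these games.

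## 5 Computing with Bets

Fix a set of hands for each player, and let $p$ and $q$ be distributions on them. A *component* is a plain skeleton that starts with these hands already dealt. It *realizes* a function $W$ if, for some positive integer $K$, its value is $W(p,q)/K$ whenever the hands are drawn independently from $p$ and $q$. We require this for both the menu $[1,\infty)$ and the menu $[1.02,3]$.

A showdown realizes any affine function with rational coefficients. A public lottery realizes any positive rational combination of realizable functions. It can also increase $K$, by sometimes ending the game in a tie.

Bets supply a nonlinear operation. We arrange that the best size is the smallest one that makes a particular group of hands fold. That size is a ratio of affine functions of the bettor's distribution, and it multiplies the payoff against all other hands. Let $\operatorname{Cav}$ denote the least concave majorant in $p$, and $\operatorname{Vex}$ the greatest convex minorant in $q$.

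**Lemma 1.** *Let $r(p)$ be a ratio of positive affine functions with rational coefficients, with $\max r\le\frac32\min r$. If $W$ is realizable, then so is $\operatorname{Cav}[rW]$, using one copy of the component for $W$ and $O(1)$ further states. Symmetrically, $\operatorname{Vex}[r(q)W]$ is realizable.*

We now store $m$ real variables, each owned by one player, in the distributions. The owner of variable $k$ has two hands $k^+$ and $k^-$. In addition, $P_1$ has a hand $*$, and each player has a blank hand that takes the remaining probability. With $M=4m+2$, define coordinates by

$$\Pr[k^\pm]=\frac{1+e_k\pm z_k}{M},\qquad \Pr[*]=\frac{\eta}{M}.$$

These are affine coordinates on the two simplices. They lie in $[-M,M]$ and satisfy $\eta\ge0$ and $|z_k|\le1+e_k$.

Let $Q$ be the sum of the squares of $P_2$'s coordinates minus the sum of the squares of $P_1$'s coordinates. A payoff of $Q$ charges a player for revealing information about any coordinate. As in the usual difference-of-convex decomposition, it also hides the curvature of a small perturbation.

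**Lemma 2.** *For every rational polynomial $f$ of fixed degree in the coordinates, $Q+\gamma f$ is realizable for all sufficiently small rational $|\gamma|$. A suitable threshold and the component can be computed in polynomial time.*

Using Lemma 1, a single bet can cancel the charge on one coordinate $z_k$. At that moment the owner can move $z_k$ from 0 to $\pm z$, for any $z\in[0,1]$, at no cost. Later changes are charged again, so the owner has in effect publicly chosen the number $z^2$. Chaining these bets simulates

$$\Phi=\operatorname*{opt}_{\xi_1\in[0,1]}\cdots\operatorname*{opt}_{\xi_m\in[0,1]}\varphi(\xi),\tag{4}$$

where each $\operatorname{opt}$ is a maximum, owned by $P_1$, or a minimum, owned by $P_2$.

A quadratic charge does not prevent small revisions. We therefore multiply the final payoff by $\eta$, which makes all revisions together worth only $O(\eta^2)$. Let $p^\eta$ and $q^0$ be the distributions whose $e$- and $z$-coordinates are all zero.

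**Lemma 3.** *Let $\varphi$ be a nonnegative rational polynomial of degree at most four. In polynomial time one can compute a rational $\kappa\in(0,1]$ and a component realizing a function $W$ such that*

$$W(p,q^0)\le\kappa\Phi\,\eta\quad\text{for all }p,$$

$$W(p^\eta,q)\ge4^{-m}\kappa\Phi\,\eta-2\eta^2\quad\text{for all }q\text{ and all }\eta\in[0,1].$$

So $P_1$ has a profitable way to enter the component exactly when $\Phi>0$. The edge may be tiny, but an uncapped opening bet turns any edge into a fold. Theorem 3 follows by making $\Phi$ triply exponentially small, using the doubling construction of Fischer and Rabin [1974] and Davenport and Heintz [1988].

## 6 Deciding Who Wins and Whether to Add an Action

By (F2), testing whether $\Phi>0$ is as hard as any first-order question about the reals. In the other direction, formula (2) describes the value of a game while mentioning each child only once. Together these determine the complexity of uncapped games.

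**Theorem 4.** *Comparing the value of an uncapped game with a given rational number is $\mathrm Q\mathbb R$-complete. It is $\mathrm Q\mathbb R$-hard even for plain skeletons whose value is promised to be $+1$ or $-1$.*

Every uncapped value lies in $[-1,1]$, so the answer 0 always has error at most 1. By (F3), any algorithm with error less than 1 needs time $2^{N^{\Omega(1)}}$.

Large bets are used only to magnify an edge. The component itself also works within the limits of continuous Leduc Hold'em.

**Theorem 5.** *Let all bets be between 1% and 100% of the pot. Suppose that after an initial deal, $P_1$ chooses between a payoff of 0 and entering a given plain subgame. Deciding whether the value is positive is $\mathrm Q\mathbb R$-complete.*

This game is a recovery game whose counterfactual values are all zero. Brown and Sandholm [2015] decide when to add an action using estimates of its regret. Theorem 5 shows that no efficient exact test of whether the action helps can replace such estimates.

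## 7 Conclusions

Poker without stacks or a largest bet has a value, which need not be the limit of either deep stacks or common caps. Finite abstractions recover it when their menus grow with the pot. In the worst case the required bets are triply exponential, and finding the value is equivalent to deciding the theory of the reals.

Theorems 1 and 2 apply to every skeleton, including that of Leduc Hold'em. The lower bounds in Theorems 3–5 use purpose-built games with growing numbers of hands and rounds. We do not know whether they hold with a bounded number of hands.

## References

[Brown and Sandholm, 2015] N. Brown and T. Sandholm. Simultaneous abstraction and equilibrium finding in games. In *IJCAI*, 2015.

[Burch *et al.*, 2014] N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. In *AAAI*, 2014.

[Chen and Ankenman, 2006] B. Chen and J. Ankenman. *The Mathematics of Poker*. ConJelCo, 2006.

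[Collins, 1975] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, 1975.

[Davenport and Heintz, 1988] J. H. Davenport and J. Heintz. Real quantifier elimination is doubly exponential. *Journal of Symbolic Computation*, 5, 1988.

[Fischer and Rabin, 1974] M. J. Fischer and M. O. Rabin. Super-exponential complexity of Presburger arithmetic. In *Complexity of Computation*, SIAM-AMS Proceedings 7, 1974.

[Hansen *et al.*, 2009] K. A. Hansen, M. Koucký, and P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. In *LICS*, 2009.

[Koller and Megiddo, 1992] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 4, 1992.

[Kroer and Sandholm, 2015] C. Kroer and T. Sandholm. Discretization of continuous action spaces in extensive-form games. In *AAMAS*, 2015.

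[Meijer *et al.*, 2025] L. Meijer, A. de Mesmay, T. Miltzow, M. Schaefer, and J. Stade. Devil's games and $\mathrm Q\mathbb R$: Continuous games complete for the first-order theory of the reals. arXiv:2512.02779, 2025.

[Newman, 1959] D. J. Newman. A model for "real" poker. *Operations Research*, 7(5), 1959.

[Ponssard, 1975] J.-P. Ponssard. Zero-sum games with "almost" perfect information. *Management Science*, 21, 1975.

[Ponssard and Zamir, 1973] J.-P. Ponssard and S. Zamir. Zero-sum sequential games with incomplete information. *International Journal of Game Theory*, 2, 1973.

[Schaefer and Štefankovič, 2024] M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory of Computing Systems*, 68, 2024.

[Schmid *et al.*, 2014] M. Schmid, M. Moravčík, and M. Hladík. Bounding the support size in extensive form games with imperfect information. In *AAAI*, 2014.

[Spears, 2026] A. Spears. Limit continuous poker: A variant of continuous poker with limited bet sizes. arXiv:2606.01390, 2026.

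## Appendix: Proofs

### A.1 Proof of Theorem 1

Homogeneity is immediate. Given strategies for ranges $x$ and $x'$, hand $i$ can mix them in proportion $x_i:x'_i$. By perfect recall this mixture is equivalent to a behavioral strategy. Hence the lower value is superadditive in $x$. Symmetrically, the upper value is subadditive in $y$.

We show that the two values agree by induction on the number of remaining moves. Showdowns are trivial. At a deal, the game is a sum of separately played subgames, in which each new hand inherits the weight of its old hand.

Suppose $P_1$ is to move. Fix $y$ and delete the hands with $x_i=0$. Let $F(x)$ be the right side of (1), with any finite number of terms allowed. Carathéodory's theorem, applied to the cone generated by the vectors $(x_k,V_{a_k}(x_k,y))$, shows that $n$ terms suffice. The function $F$ is homogeneous and concave, and passive play shows that it is finite.

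$P_1$ can guarantee any amount below $F(x)$. To do so, take a nearly optimal split and merge the terms with equal actions, using superadditivity. Hand $i$ plays $a_k$ with probability $x_{k,i}/x_i$ and then continues nearly optimally.

Since $x$ is strictly positive, $F$ has a supergradient $v$ at $x$. Homogeneity gives $v\cdot x=F(x)$ and

$$V_a(x',y)\le F(x')\le v\cdot x'\quad\text{for all }a\text{ and all }x'\ge0.$$

Conversely, summing over a split shows that every $v$ feasible in (2) has $v\cdot x\ge F(x)$. So the right side of (2) equals $F(x)$.

It remains to defend $v$. Let $C_a$ be the set of vectors $w$ for which $P_2$ has a strategy after $a$ that ensures $\sum_j\mu_{ij}y_ju_{ij}\le w_i$ for all $i$. This set is convex and upward closed. Passive play by $P_2$ shows that it is nonempty, and passive play by $P_1$ shows that it is bounded below.

Suppose $v+\epsilon\mathbf1\notin C_a$ for some $\epsilon>0$. Then $v$ is outside the closure of $C_a$, so some $x'\ge0$ satisfies $\inf_{w\in C_a}x'\cdot w>x'\cdot v$. Because $C_a$ is bounded below, we may perturb $x'$ to be strictly positive. The hands of $P_1$ can best respond separately, so the infimum is then the upper value of the subgame with ranges $x',y$. By induction this is $V_a(x',y)\le v\cdot x'$, a contradiction.

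Thus $P_2$ can answer every action in a way that holds all hands to $v+\epsilon\mathbf1$. The upper value is therefore at most $F(x)$. Moves by $P_2$ are symmetric. ∎

### A.2 Proof of Proposition 1

Consider the game after tails, with largest size $U$. Let $P_2$ bet $U$ with every winner and with a fraction $(U-1)/(U+1)$ of losers, and check otherwise. This earns at least $(U-1)/(U+1)$ whether $P_1$ calls or folds.

Conversely, let $P_1$ call size $\theta$ with probability $2/(1+\theta)$. A loser then earns $-1$ and a winner earns $1+2(\theta-1)/(\theta+1)$. The average is at most $(U-1)/(U+1)$.

Before the coin toss, the value per unit of stake is therefore $1/(U_2+1)$, and it is 0 without a cap. Equations (1) and (3) give the first two claims. With stacks of depth $S\ge2$, $P_1$ goes all in and earns 1 after a fold and $S/2\ge1$ after a call. Folding holds $P_1$ to 1. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

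**Lemma 4.** *(a) In the uncapped game, the relation $V(x,y)\le t$ at any state has a first-order definition computable in time $\mathrm{poly}(N)$. The same holds for $V_\theta$, with $\theta$ as a further variable, and for the menu $[1.02,3]$.*

*(b) There is a bound $B=2^{2^{\mathrm{poly}(N)}}$ with the following property. Let $h\ge2$ be an integer, and let the entries of $x,y$ be multiples of $1/h$ in $[0,2]$. At a bet of $P_1$ in the uncapped game, the supremum in (1) is attained to within $1/h$ by sizes at most $h^B$.*

*Proof.* (a) The relation $V\ge t$ says that $V\le t'$ fails for every $t'<t$, and similarly with the directions reversed. So either relation can be written with one copy of the other. Showdowns are bilinear. At a deal, quantify one bound for each child and add the bounds. At a move, use (2) or its symmetric form, where "for all $a$" is a conjunction or a quantifier over $\theta$. Each state contributes $\mathrm{poly}(N)$ symbols, once.

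(b) By (a), the statement "some split into $n$ terms with sizes at most $U$ comes within $\zeta$ of $V(x,y)$" has polynomial length. Apply (F1), substitute $x$, $y$ and $\zeta=1/h$, and clear denominators. The resulting integer polynomials in $U$ have coefficients of absolute value at most $h^{B-2}$, for a suitable $B$ of the stated size. By Cauchy's bound, the nonzero ones have no root in $[h^B,\infty)$. The statement is true for all large $U$, so it is true for $U=h^B$. ∎

We prove Theorem 2 for $P_1$. Let $V$ denote uncapped values. Let $G$ denote values when $P_1$ is confined to the menus and $P_2$ is unrestricted. Theorem 1 applies to both.

At a skeleton state, checking and folding show that $|V|$ and $|G|$ are at most $\mu(x,y)$, which is at most $\max_ix_i\cdot\max_jy_j$. Hence, for $x',y'\ge0$,

$$V(x+x',y)\ge V(x,y)-\mu(x',y),\qquad V(x,y+y')\le V(x,y)+\mu(x,y'),\tag{5}$$

and likewise for $G$. Put $L=1+\lceil\log_2(10n)\rceil$ and $D_d=3BL^d$.

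**Claim.** *Consider a state of height at most $d$, and let $0<\delta\le1/2$. Suppose the menus from there on are $(\delta,D_d)$-rich, with stakes measured relative to the current stake. Then for all $x,y$ with entries in $[0,1]$,*

$$G(x+\delta\mathbf1,y)\ge V(x,y+\delta\mathbf1)-10\delta.$$

We use induction on $d$. For $s,\theta\ge1$ we have $(\theta s/\delta)^L\ge10n\theta s/\delta$. So after a called bet $\theta$, the induction hypothesis applies with $\delta/(10n\theta)$ in place of $\delta$. After a deal or a choice it applies with $\delta/(10n)$.

*Showdowns and deals.* At a showdown, bilinearity gives an error of at most $2\delta$. At a deal, summing the hypothesis over the children gives an error of at most $\delta$. Enlarging both perturbations to $\delta\mathbf1$ costs at most $2\delta$ more, by (5).

*Bets by $P_2$.* Take any split $y=\sum_{k\le n}y_k$ with sizes $\theta_k$, and put $\delta_k=\delta/(10n\theta_k)$. For any $0\le c\le x$, $P_1$ may call with $c+\delta_k\mathbf1$. The hypothesis gives

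$$G_{\theta_k}(x+\delta\mathbf1,y_k)\ge-\mu(x-c,y_k+\delta_k\mathbf1)+\theta_kV'(c,y_k+\delta_k\mathbf1)-\delta\mu(\mathbf1,y_k)-\delta/n.$$

Taking the supremum over $c$ yields

$$G_{\theta_k}(x+\delta\mathbf1,y_k)\ge V_{\theta_k}(x,y_k+\delta_k\mathbf1)-\delta\mu(\mathbf1,y_k)-\delta/n.\tag{6}$$

The right sides sum to at least $V(x,y+\sum_k\delta_k\mathbf1)-2\delta$. By (5), this is at least $V(x,y+\delta\mathbf1)-3\delta$. Now take the infimum over splits.

*Bets by $P_1$.* Let $h=\lceil2/\delta\rceil\le\delta^{-3}$. Choose vectors $\hat x,\hat y$ of multiples of $1/h$ such that $\hat x\le\mathbf1$ and

$$x\le\hat x\le x+\tfrac\delta2\mathbf1,\qquad y+\tfrac\delta2\mathbf1\le\hat y\le y+\delta\mathbf1.$$

Apply Lemma 4(b) to $(\hat x,\hat y)$. Since $\delta^{-D_d}\ge h^B$, each resulting size is within $1/h$ of a menu size. By (3), $V_\theta(x_k,\hat y)$ is $\mu(x_k,\hat y)$-Lipschitz in $\theta$. We obtain a split $\hat x=\sum_{k\le n}x_k$ and menu sizes $\theta_k$ with

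$$\sum_kV_{\theta_k}(x_k,\hat y)\ge V(\hat x,\hat y)-2\delta.$$

Again put $\delta_k=\delta/(10n\theta_k)$. For any $0\le c\le y$, the calling range $c+\delta_k\mathbf1$ is at most $\hat y$. Equation (3) and the hypothesis give

$$V_{\theta_k}(x_k,\hat y)\le\mu(x_k+\delta_k\mathbf1,y-c)+\theta_kG'(x_k+\delta_k\mathbf1,c)+\delta\mu(x_k,\mathbf1)+\delta/n,$$

where $G'$ is the restricted value after that call. Taking the infimum over $c$ yields

$$V_{\theta_k}(x_k,\hat y)\le G_{\theta_k}(x_k+\delta_k\mathbf1,y)+\delta\mu(x_k,\mathbf1)+\delta/n.\tag{7}$$

Sum over $k$, and note that $\hat x+\sum_k\delta_k\mathbf1\le x+\delta\mathbf1$. Using (5) at both ends,

$$V(x,y+\delta\mathbf1)\le V(\hat x,\hat y)+2\delta\le G\Big(\hat x+\sum_k\delta_k\mathbf1,y\Big)+6\delta\le G(x+\delta\mathbf1,y)+7\delta.$$

*Choices.* Inequalities (6) and (7), with children in place of sizes and $\delta_k=\delta/(10n)$, follow directly from the hypothesis and (5). No sizes need rounding, and the rest is unchanged. This proves the claim.

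At the root, take $x=y=1$. Homogeneity gives $G\ge V-10\delta$. Set $\delta=\epsilon/16\ge\epsilon^5$ and $D=5D_N$. An $(\epsilon,D)$-rich abstraction is then $(\delta,D_N)$-rich, so $G>V-\epsilon$. This gives the strategy for $P_1$, and the argument for $P_2$ is symmetric. Both strategies are available in the abstraction, which bounds its value.

For Corollary 1, if $T\ge D(1+\log_2(1/\epsilon))$, then $2^{Ts}\ge(s/\epsilon)^D$ for all $s\ge1$. ∎

### A.4 Proof of Lemma 1

Write $r=\beta/\alpha$, and rescale $\alpha$ and $\beta$ so that $2\le r\le3$ and $\beta\le1$. Let $\alpha_i,\beta_i$ be their values on hand $i$. The given component has value $W/K$, which lies in $[-1,1]$ because it is an uncapped value.

Put $\pi=\min_i\alpha_i/2$. Play the given component with probability $\pi$, and otherwise play a showdown paying $-\alpha_i/(2(1-\pi))$. This game has value

$$W'=\pi W/K-\alpha/2,\qquad\text{so}\qquad-\alpha\le W'\le0.$$

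The new component starts with a deal. If $P_1$ holds $i$, then $P_2$ is privately told "live" with probability $1/2$ and "marked" with probability $\beta_i/2$. With the remaining probability the game ends in a tie. Next, $P_1$ bets. After a call, the signal is made public. A marked hand goes to a showdown paying $\alpha_i/\beta_i$. A live hand goes to the game with value $W'$, which has the original sets of hands.

For any calling range $c\le q$, subadditivity gives

$$W'(p,q)\le W'(p,c)+W'(p,q-c)\le W'(p,c).$$

So calling with all live hands is optimal in (3). Betting $\theta$ with distribution $p$ is therefore worth

$$\tfrac12\big[\min\{\beta(p),\theta\alpha(p)\}+\theta W'(p,q)\big].$$

The bracket has slope $\alpha+W'\ge0$ for $\theta<r(p)$ and slope $W'\le0$ for $\theta>r(p)$. Thus $\theta=r(p)$ is optimal, and this size belongs to both menus. By (1), the value is

$$\frac{\beta}{4}+\frac{\pi}{2K}\operatorname{Cav}[rW].$$

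A public lottery with a showdown removes the affine term. ∎

Both this operation and a public lottery increase the bit length of the largest scale $K$ by an amount polynomial in the length of the coefficients used. Polynomially many operations therefore keep all numbers of polynomial length.

### A.5 Proof of Lemma 2

For a coordinate $t$ of $P_1$, apply Lemma 1 with $r=5M+t$ and $W=-r$. The product $-r^2$ is already concave, so it is realizable. Adding an affine function gives $-t^2$. Symmetrically, $t^2$ is realizable for each coordinate of $P_2$. Hence $Q$ is realizable.

Call $f$ *free* if $Q+\gamma f$ and $Q-\gamma f$ are realizable for some rational $\gamma>0$. By averaging, the same then holds for all smaller $\gamma$, and rational linear combinations of free functions are free. Constants are free.

Let $f$ be a free polynomial and $t$ a coordinate. For small $|\gamma|$ and $|\gamma'|$, the Hessian of $(1+\gamma't)(Q+\gamma f)$ is close to $-2I$ in $P_1$'s coordinates and close to $2I$ in $P_2$'s coordinates. The envelope in Lemma 1 then changes nothing, so this product is realizable. Since

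$$\tfrac12(1+\gamma't)(Q+\gamma f)+\tfrac12(1-\gamma't)(Q-\gamma f)=Q+\gamma\gamma'\,tf,$$

and $\gamma\gamma'$ can have either sign, $tf$ is free. By induction every monomial is free, and hence so is every polynomial.

A monomial of fixed degree uses a constant number of copies of $Q$. Its Hessian conditions hold for parameters that are inverse polynomial in $M$. Averaging over the monomials of $f$ gives the claimed running time. ∎

### A.6 Proof of Lemma 3

Let $\psi(z)=\kappa\varphi(z_1^2,\dots,z_m^2)$. Choose $\kappa$ small enough that

- $W_m=Q+\eta\psi$ is realizable, by Lemma 2; and
- $\psi$ is $\lambda$-Lipschitz on $[-M,M]^m$ in the Euclidean norm, where $(m+1)\lambda^2\le1$.

We construct $W_{m-1},\dots,W_0$ and write $E_k=W_k-Q$.

**One quantifier.** Suppose $P_1$ owns variable $k$. Put $t=z_k$ and $H=Q+t^2-t/\gamma$, for a small rational $0<\gamma\le1/(5M)$. Expanding gives

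$$(1+\gamma t)H+\tfrac12E_k=\tfrac12W_k+\Big[\tfrac12Q+\gamma t(Q+t^2)-t/\gamma\Big].$$

The bracket is realizable by Lemma 2, so the left side is realizable. Apply Lemma 1 with $r=1/(1+\gamma t)$, and add the realizable function $-t^2+t/\gamma=Q-H$. The result is

$$W_{k-1}=Q-H+\operatorname{Cav}[H+wE_k],\qquad w=\frac1{2(1+\gamma t)}\in[\tfrac14,1].$$

If $P_2$ owns the variable, use $H=Q-t^2+t/\gamma$ and $\operatorname{Vex}$ instead. Each step uses one copy of the previous component, so the total size is polynomial.

The function $H$ is affine in $z_k$ and has the same quadratic terms as $Q$ in all other coordinates. According to the owner, we therefore have

$$E_{k-1}(p,q)=\sup\ \mathbb E\big[w(p')E_k(p',q)-\rho^2-(\eta'-\eta)^2\big]\tag{8}$$

or

$$E_{k-1}(p,q)=\inf\ \mathbb E\big[w(q')E_k(p,q')+\rho^2\big].\tag{9}$$

Here $p'$ or $q'$ is a finitely supported random distribution with mean $p$ or $q$. The number $\rho$ is the Euclidean distance between $(e',z')$ and $(e,z)$, with coordinate $z_k$ omitted.

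**The invariant.** Let $\bar z$ be $z$ clipped to $[-1,1]^m$. Obtain $\Phi_k(z)$ from $\psi(\bar z)$ by optimizing out $z_m,\dots,z_{k+1}$ over $[-1,1]$, as in (4). This function is nonnegative, even in each coordinate, and $\lambda$-Lipschitz. It depends only on $z_1,\dots,z_k$, and $\Phi_0=\kappa\Phi$.

Call a player's distribution *$k$-clean* if all of its $e$-coordinates vanish and its $z_l$ vanish for $l>k$. With $c_k=(m-k)\lambda^2$, we claim that

$$E_k\le\eta\big(\Phi_k+\lambda\|e\|\big)+c_k\eta^2\qquad\text{if }q\text{ is }k\text{-clean},\tag{10}$$

$$E_k\ge\eta\big(4^{k-m}\Phi_k-\lambda\|e\|\big)-c_k\eta^2\qquad\text{if }p\text{ is }k\text{-clean}.\tag{11}$$

Both hold for $k=m$, because $|z_l|\le1+e_l$ implies $\|z-\bar z\|\le\|e\|$. The step from $k$ to $k-1$ has three cases.

*The owner of variable $k$ is the player whose distribution is $(k-1)$-clean.* Let $z^*\in[-1,1]$ attain the optimum that defines $\Phi_{k-1}(z)$. Split $z_k=0$ into $\pm z^*$ with equal probabilities, leaving all other coordinates fixed. Both outcomes are valid $k$-clean distributions. They have $\rho=0$, $\eta'=\eta$ and $\Phi_k(z')=\Phi_{k-1}(z)$. The required inequality follows from $\frac14\le w\le1$ and $\Phi_k\ge0$.

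*Inequality (10), when $P_1$ is the owner.* For any split, $\Phi_k(z')\le\Phi_{k-1}(z')\le\Phi_{k-1}(z)+\lambda\rho$ and $\|e'\|\le\|e\|+\rho$. Also $2\lambda\rho\eta'-\rho^2\le\lambda^2\eta'^2$. Since the right side of (10) is nonnegative and $0<w\le1$, the bracket in (8) is at most

$$\eta'\big(\Phi_{k-1}(z)+\lambda\|e\|\big)+c_{k-1}\eta'^2-(\eta'-\eta)^2.$$

Its expectation is the required bound plus $(c_{k-1}-1)\operatorname{Var}(\eta')$, and this last term is nonpositive.

*Inequality (11), when $P_2$ is the owner.* Now $\eta$ is fixed, and $\Phi_k(z')\ge\Phi_{k-1}(z)-\lambda\rho$. The bracket in (9) is at least

$$\eta\big(4^{k-1-m}\Phi_{k-1}(z)-\lambda\|e\|\big)-c_k\eta^2-2\lambda\rho\eta+\rho^2.$$

The last two terms sum to at least $-\lambda^2\eta^2$. This completes the induction.

**Conclusion.** Let $W=W_0=Q+E_0$. Both $q^0$ and $p^\eta$ are 0-clean. Using $\lambda\eta\|e\|\le\|e\|^2+\lambda^2\eta^2$, we obtain

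$$W(p,q^0)\le\kappa\Phi\eta+\big((m+1)\lambda^2-1\big)\eta^2\le\kappa\Phi\eta,$$

$$W(p^\eta,q)\ge4^{-m}\kappa\Phi\eta-\big(1+(m+1)\lambda^2\big)\eta^2\ge4^{-m}\kappa\Phi\eta-2\eta^2.\qquad∎$$

### A.7 Proofs of Theorems 3, 4, and 5

Take a sentence of the form in (F2). Let $\varphi$ be the sum of the squared residuals of its equations. Replace each $\exists$ by a minimum and each $\forall$ by a maximum. All optima in (4) are attained, so $\Phi=0$ if the sentence is true and $\Phi>0$ if it is false.

Take the component of Lemma 3, with $K$ increased so that $|W/K|\le1/4$. Define a game $\Gamma$ in which hands are dealt independently from $p^1$ and $q^0$, then $P_1$ bets, and a call leads to the component. This game has two properties.

**(A) If $\Phi>0$, the uncapped value is at least $3/8$.** For a small enough $\eta>0$, Lemma 3 bounds $W(p^\eta,q)$ below by a positive constant independent of $q$. The blank hand has probability $1/2$ under $p^1$, so $\frac12p^\eta\le p^1$. Thus $P_1$ can bet with the subdistribution $\frac12p^\eta$. By (3), a large enough size makes folding optimal for $P_2$, and this part earns $1/2$. The other half checks and loses at most $1/8$.

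**(B) If the opening size is at most $U$, the value is at most $U\Phi$. If $\Phi=0$, the uncapped value is at most 0.** Consider any split $p^1=\sum_k\omega_kp_k$ into distributions, with sizes $\theta_k$ and $\eta$-coordinates $\eta_k$. Letting $P_2$ always call in (3) bounds its worth by $\sum_k\omega_k\theta_k\eta_k\kappa\Phi/K$. Both statements follow because $\sum_k\omega_k\eta_k=1$.

*Proof of Theorem 3.* All variables range over $[0,1]$. Let $\mathrm{Pow}_0(u,v)$ be the equation $v=u^2$. Define $\mathrm{Pow}_{k+1}(u,v)$ as

$$\exists c\ \forall t\ \exists b,r,u',v':\quad b^2=b,\quad 2t=b+r,\quad u'=u+b(c-u),\quad v'=c+b(v-c),\quad \mathrm{Pow}_k(u',v').$$

Every $t$ permits some $b\in\{0,1\}$, while $t=0$ forces $b=0$ and $t=1$ forces $b=1$. So the formula says that some $c$ satisfies both $\mathrm{Pow}_k(u,c)$ and $\mathrm{Pow}_k(c,v)$. By induction, $\mathrm{Pow}_k(u,v)$ means $v=u^{2^{2^k}}$. It has $O(k)$ variables and equations, and its quantifiers can be moved to the front.

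Put $U=2^{2^{2^k}}\ge16$. The sentence

$$\exists u,v:\quad 2u=1,\quad v=0,\quad \mathrm{Pow}_k(u,v)$$

is false, so $\Phi>0$. The minimizer can satisfy every equation except $v=0$ by taking $v=1/U$, so $\Phi\le U^{-2}$. By (A), the value of $\Gamma$ is at least $3/8$. By (B), a strategy whose opening sizes are at most $U$ guarantees at most $1/16$. The gap exceeds $1/4$. ∎

*Proof of Theorem 4.* Membership follows from Lemma 4(a). For hardness, toss a fair public coin between $\Gamma$ and a showdown paying $-1/4$. By (A) and (B), the resulting value $g$ is positive if the sentence is false and negative if it is true.

Put a bet by $P_2$ in front of this game. The value becomes $\inf_{\theta\ge1}\max\{-1,\theta g\}$, which is $g$ if $g>0$ and $-1$ if $g<0$. Now put a bet by $P_1$ in front of that. By the symmetric calculation, the value becomes $+1$ if $g>0$ and stays $-1$ if $g<0$. The skeleton is plain and has polynomial size. ∎

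*Proof of Theorem 5.* Membership again follows from Lemma 4(a). For hardness, replace the opening bet of $\Gamma$ by a choice between a payoff of 0 and the component. The component has the same value function under the menu $[1.02,3]$. If $\Phi=0$, every way of entering is worth at most 0, so the value is 0. If $\Phi>0$, entering with $\frac12p^\eta$ for a small $\eta>0$ earns a positive amount. ∎
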